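# One Identity for the Positively Scale-Invariant Space of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling a hidden node does not change the function computed by a ReLU network. Meng et al. showed that the paths of a network with $m$ weights and $H$ hidden nodes span a space of dimension $m-H$. They also showed that the values of $m-H$ basis paths, together with $H$ signs, determine the weights up to rescaling. We derive both statements from one identity, which writes each edge in terms of at most two basis paths and $H$ fixed edges. Counting gives the independence of the basis paths, summing the identity along a path shows that they span, and reading it multiplicatively produces the rescaling. The proof applies to every directed acyclic architecture and allows zero weights outside the skeleton. We also determine which other bases of paths can be used.

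## 1 Introduction

The weights of a ReLU network describe it redundantly, because a positive factor can be moved from the outgoing edges of a hidden node to its incoming edges. The product of the weights along a path is unaffected by such a move. The $\mathcal G$-SGD algorithm of Meng et al. (2019) therefore trains the values of certain *basis paths*.

The main theorem behind this algorithm has two parts, Theorems 3.4 and 3.6 of that paper. The number of basis paths is $m-H$, and their values identify the network up to rescaling once the signs of the free skeleton weights are fixed. Existing proofs treat the count, the construction of a basis and the recovery of the network as separate problems. This suggests a question: *is there a single formula from which all three can be read off?*

We give such a formula by expanding edges, instead of paths, in the proposed basis. For an edge $e$ from node $i$ to node $j$ it reads

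$$e=p_e-p_i+\beta_i-\beta_j .$$

Here $p_e$ is a basis path, $p_i$ is a basis path or zero, and $\beta_i,\beta_j$ are sums of free skeleton edges. The identity is immediate from the definitions, and we use it in three steps.

First, it shows that at most $m-H$ paths and $H$ edges span $\mathbb R^m$, so they are independent. Second, the $\beta$ terms cancel along a path, so these paths span all paths. Third, replacing sums of edges by products of weights recovers each weight, and the $\beta$ terms become the scaling factors.

The whole proof consists of Section 4 and Appendix A.1. Section 5 compares it with earlier proofs and examines the hypotheses.

## 2 Backgrounds

### 2.1 Related Works

Neyshabur et al. (2016) already count independent paths, by induction over layers. Meng et al. (2019) introduce skeleton paths for hidden layers of equal width. They sketch a matrix elimination for the basis property and recover the activations by an induction over layers. Zheng et al. (2019) prove by induction a product formula for the values of the remaining paths, which is the multiplicative form of our Eqn. (3). Zhu et al. (2019) handle unequal widths by a recursive construction and an edge-swapping argument.

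For general acyclic graphs, Marcotte et al. (2025) obtain the rank from matching upper and lower bounds, the latter through a theorem on cycles. Verbockhaven (2026) gives a self-contained proof by induction on hidden nodes, using row and column operations.

The closest work is that of Stock and Gribonval (2023). They show that the values of all paths and the signs of all weights determine a nondegenerate network up to rescaling. Their scaling factors come from routes leading from a node to an output, and we use the same idea.

The underlying graph theory is classical. If all non-hidden nodes are merged, the free skeleton edges form a spanning tree, and for any other edge $e$ the vector $e+\beta_j-\beta_i$ is its fundamental cycle in Kirchhoff's sense. Bases of paths appear in program testing (McCabe, 1976), and integral bases of directed cycles are known in flow theory (see Hartmann et al., 1995).

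We claim neither the theorem nor these ideas as new. Our contribution is the reduction of the entire theorem to the edge identity. None of the results above is used in the proof.

### 2.2 ReLU Neural Networks

A network is a finite directed acyclic graph with $m$ edges and no isolated nodes. Parallel edges are allowed. *Input nodes* have no incoming edge, *output nodes* have no outgoing edge, and the other $H$ nodes are *hidden*. We write $e:i\to j$ for an edge and $w_e$ for its weight. Given an input $x\in\mathcal X$, a hidden node computes

$$o_j=\sigma\Big(\sum_{e:i\to j}w_e\,o_i\Big),\qquad \sigma(t)=\max(t,0),$$

and an output node computes the same sum without $\sigma$.

This covers multi-layer perceptrons (MLPs) of any widths, as well as weighted skip connections. A bias is an edge from a constant input. For a convolutional network we take one node per feature map and one edge per kernel entry. A node then carries an array, an edge shifts that array before weighting it, and $H$ counts hidden feature maps.

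We identify each edge with its unit vector in $\mathbb R^m$. A *route* is a sequence of consecutive edges, identified with their sum. Its *value* is $v_q(w)=\prod_{e\in q}w_e$, and the empty route $0$ has value $1$. A *path* is a route from an input to an output. It is *active* at $x$ if all its hidden nodes have positive values. The *structure matrix* $A$ has all the paths as its columns.

## 3 Positively Scale-Invariant Space of ReLU Networks

### 3.1 Positive Scaling

**Definition 3.1.** We write $w\sim w'$ if there are numbers $c_i>0$, equal to $1$ at non-hidden nodes, such that

$$w'_e=w_e\,c_j/c_i\qquad\text{for every edge } e:i\to j .$$

Equivalent weights have the same signs. They have the same path values, since the factors cancel along a path. Since $\sigma(ct)=c\,\sigma(t)$ for $c>0$, passing from $w$ to $w'$ multiplies each $o_i$ by $c_i$. Thus they also have the same active paths and the same outputs.

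### 3.2 The Invariant Space and Its Dimension

**Definition 3.2 (skeleton).** A *skeleton* is a choice of one incoming edge $\mathrm{in}(i)$ and one outgoing edge $\mathrm{out}(i)$ at each hidden node $i$. The chosen edges are the *skeleton edges*. The $H$ distinct edges $\mathrm{out}(i)$ are called *free*, and they form the set $F$.

Every skeleton determines a set $\mathcal P_0$ of *skeleton paths*, constructed in Section 4.1. For the skeleton of Meng et al., these are exactly their basis paths. The following are their Theorems 3.4 and 3.6 and Corollary 3.8, stated for any network and any skeleton.

**Theorem 3.3.** *We have $\operatorname{rank}(A)=m-H$, and $\mathcal P_0$ is a basis of the column space of $A$.*

**Theorem 3.4.** *Let $w,w'\in\mathbb R^m$ be nonzero on the skeleton edges and have the same signs on $F$. Then $w\sim w'$ if and only if $v_p(w)=v_p(w')$ for all $p\in\mathcal P_0$.*

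By Section 3.1, these values and signs therefore determine the active paths and the output at every input.

**Corollary 3.5.** *Fix signs on $F$, and consider the weights in $(\mathbb R\setminus\{0\})^m$ with those signs. The map $w\mapsto(v_p(w))_{p\in\mathcal P_0}$ induces a bijection from their equivalence classes onto the $\mathcal G$-space $(\mathbb R\setminus\{0\})^{m-H}$.*

Meng et al. define $\mathcal G$-space with nonzero basis path values, which forces every weight to be nonzero. Theorem 3.4 needs this only on the skeleton.

## 4 Method: The Edge Identity

### 4.1 Skeleton Paths

*1. Construct routes.* For a hidden node $i$, let $\alpha_i$ be the route from an input to $i$ found by following $\mathrm{in}(\cdot)$ backwards. Let $\beta_i$ be the route from $i$ to an output found by following $\mathrm{out}(\cdot)$ forwards. Both exist because the graph is finite and acyclic. At non-hidden nodes put $\alpha_i=\beta_i=0$.

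*2. Construct paths.* For each edge $e:i\to j$ and each node $i$, put

$$p_e=\alpha_i+e+\beta_j,\qquad p_i=\alpha_i+\beta_i .$$

Let $\mathcal P_0$ be the set of all the paths $p_e$. If $i$ is an input, then $p_i=0$. If $i$ is hidden, then $\alpha_i$ ends with $\mathrm{in}(i)$ and $\beta_i$ begins with $\mathrm{out}(i)$, so

$$p_{\mathrm{in}(i)}=p_i=p_{\mathrm{out}(i)} .\tag{1}$$

In the skeleton of Meng et al., each hidden node has exactly one incoming and one outgoing skeleton edge, and the basis paths are those with at most one non-skeleton edge. This is our $\mathcal P_0$. Indeed, every $p_e$ is such a path. Conversely, if all edges of a path except possibly $e$ are skeleton edges, then that path is $p_e$. Their free weights are the skeleton weights outside the first layer, which are the weights on $F$.

### 4.2 The Identity

Subtracting the definition of $p_i$ from that of $p_e$ gives, for every edge $e:i\to j$,

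$$\boxed{\,e=p_e-p_i+\beta_i-\beta_j\,}\tag{2}$$

where $p_e\in\mathcal P_0$, $\ p_i\in\mathcal P_0\cup\{0\}$, and $\beta_i,\beta_j$ are sums of edges of $F$.

For example, take one hidden node with incoming edges $e_1,e_2$, outgoing edges $e_3,e_4$, and skeleton $e_1,e_3$. Then $\mathcal P_0=\{e_1+e_3,\ e_2+e_3,\ e_1+e_4\}$. For $e_4$, the identity and its multiplicative form are

$$e_4=(e_1+e_4)-(e_1+e_3)+e_3,\qquad w_4=\frac{w_1w_4}{w_1w_3}\cdot w_3 .$$

## 5 Comparisons and Examples

### 5.1 Comparison with Earlier Proofs

The shortest earlier route we know adapts the argument of Stock and Gribonval. Given a vector in $\ker A^{T}$, one sums it along routes to an output and checks that the result does not depend on the route. This identifies the kernel with the functions on hidden nodes. Rank–nullity then gives $m-H$, and taking logarithms shows that path values determine the absolute values of nonzero weights up to rescaling.

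That argument is short, but it does not yet prove the main theorem. One must still show that the skeleton paths form a basis, and then recover the signs of the other $m-H$ weights. Section 5.2 shows that the last step cannot follow from the real basis property alone.

Eqn. (2) does all of this at once. There is no kernel to compute, no independence of the route to verify, and no separation of signs from absolute values. The inductions, matrix eliminations and cycle theorem in the other proofs of Section 2.1 are also unnecessary.

### 5.2 The Influence of the Basis

Meng et al. define basis paths as any maximal independent set of paths, while their proof and algorithm use skeleton paths. The distinction matters: Theorem 3.4 is false for some other bases.

Take the MLP with widths $(2,2,2,2)$. Label the nodes of each layer $0$ and $1$, so that a path is a word of four bits. The skeleton consists of the edges that preserve the label. Consider eight paths, paired according to their middle edge:

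$$0000,\ 1001;\qquad 0010,\ 1011;\qquad 0101,\ 1100;\qquad 0110,\ 1111 .$$

In a vanishing linear combination, the pair with middle edge $a\to b$ must have coefficients $\lambda_{ab}$ and $-\lambda_{ab}$. The edges leaving input $0$ give $\lambda_{00}+\lambda_{01}=0$ and $\lambda_{10}+\lambda_{11}=0$. The edges entering output $0$ give $\lambda_{00}=\lambda_{10}$ and $\lambda_{01}+\lambda_{11}=0$. Hence all coefficients vanish. Since $m-H=12-4=8$, these paths form a basis.

Let $w$ be identically $1$. Let $w'$ be $-1$ on the label-changing edges of the first and last layers and on the middle edge $0\to1$, and $1$ elsewhere. All skeleton weights and all eight path values equal $1$ for both $w$ and $w'$. Yet $w\not\sim w'$, because their signs differ.

The next statement gives the exact condition, for any basis and any choice of free variables.

**Proposition 5.1.** *Let $\mathcal Q$ be a set of $m-H$ paths and $F'$ a set of $H$ edges that together form a basis of $\mathbb R^m$. The following are equivalent.*

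1. *Any $w,w'\in(\mathbb R\setminus\{0\})^m$ with the same signs on $F'$ and the same values on $\mathcal Q$ satisfy $w\sim w'$.*
2. *The vectors of $\mathcal Q$ are linearly independent modulo $2$.*

### 5.3 The Influence of Zero Weights and Inactive Nodes

Skeleton weights cannot be allowed to vanish in Theorem 3.4. In the example of Section 4.2, the weights $(0,1,1,t)$ with $t>0$ all have the same signs and the same values on $\mathcal P_0$. They are inequivalent, since $w_2w_4=t$.

Meng et al. also give a preliminary criterion, their Theorem 3.3, in which activations replace signs. It needs a nondegeneracy assumption. On a chain of three edges, the inequivalent weights $(1,-1,1)$ and $(-1,-1,-1)$ have the same path value, and in both cases the path is never active. With such an assumption, the criterion follows from the same identity.

**Proposition 5.2.** *Consider a network with scalar nodes. Suppose that, under $w$, every hidden node lies on a path that has nonzero value and is active at some $x\in\mathcal X$. Then $w\sim w'$ if and only if $w$ and $w'$ have the same path values and the same active paths at every $x\in\mathcal X$.*

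## 6 Conclusion

Modulo the free edges, every edge of a network is a skeleton path or a difference of two skeleton paths. This observation, in the explicit form (2), gives the rank of the structure matrix, a basis of paths, and a formula for the weights in terms of the values of that basis. It works unchanged on every directed acyclic architecture.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 3.3 and Theorem 3.4

**Theorem 3.3.** *We have $\operatorname{rank}(A)=m-H$, and $\mathcal P_0$ is a basis of the column space of $A$.*

*Proof.* List the $m$ paths $p_e$ in a topological order of the starting nodes of the edges $e$. By (1), each of the $H$ entries $p_{\mathrm{out}(i)}$ repeats the earlier entry $p_{\mathrm{in}(i)}$. Hence $|\mathcal P_0|\le m-H$.

By (2), the paths in $\mathcal P_0$ and the $H$ edges in $F$ span $\mathbb R^m$. There are at most $m$ of these vectors, so they form a basis. Thus $\mathcal P_0$ is independent and has exactly $m-H$ elements.

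Now sum (2) over the edges of any path $p$. The $\beta$ terms telescope and vanish at both ends, leaving

$$p=\sum_{(e:i\to j)\in p}(p_e-p_i).\tag{3}$$

So $\mathcal P_0$ spans every column of $A$. $\square$

**Theorem 3.4.** *Let $w,w'\in\mathbb R^m$ be nonzero on the skeleton edges and have the same signs on $F$. Then $w\sim w'$ if and only if $v_p(w)=v_p(w')$ for all $p\in\mathcal P_0$.*

*Proof.* Rescaling preserves path values, which gives necessity. For sufficiency, write (2) multiplicatively:

$$w_e=\frac{v_{p_e}(w)}{v_{p_i}(w)}\cdot\frac{v_{\beta_i}(w)}{v_{\beta_j}(w)},$$

and likewise for $w'$. The denominators are products of skeleton weights, so they are nonzero. The first fraction is the same for $w$ and $w'$ by hypothesis. Therefore

$$w'_e=w_e\,c_j/c_i,\qquad\text{where } c_i=v_{\beta_i}(w)/v_{\beta_i}(w').\tag{4}$$

Each $c_i$ is positive because $\beta_i$ uses only edges of $F$. At non-hidden nodes $\beta_i=0$, so $c_i=1$. $\square$

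### A.2 Proof of Corollary 3.5

*Proof.* The induced map is well defined and injective by Theorem 3.4.

Let $B$ be the $m\times m$ integer matrix whose columns are the edges in $F$ and the paths in $\mathcal P_0$. By (2), $B^{-1}$ is also an integer matrix. For an integer $m\times m$ matrix $M$, define $\mu_M$ on $(\mathbb R\setminus\{0\})^m$ by $\mu_M(w)_k=\prod_e w_e^{M_{ek}}$. Then $\mu_N\circ\mu_M=\mu_{MN}$, so $\mu_B$ is a bijection with inverse $\mu_{B^{-1}}$.

The coordinates of $\mu_B(w)$ are the free weights and the values on $\mathcal P_0$. These can therefore be given arbitrary nonzero values, which proves surjectivity. $\square$

### A.3 Proof of Proposition 5.1 and Proposition 5.2

The derivation of (4) did not use the sign hypothesis. Without it, (4) still holds with nonzero real numbers $c_i$, equal to $1$ at non-hidden nodes. Both proofs use this.

*Proof of Proposition 5.1.* Suppose that $\mathcal Q$ is dependent modulo $2$. Then $\mathcal Q$ and $F'$ do not span $\mathbb F_2^m$, so some nonzero $z\in\mathbb F_2^m$ is orthogonal to all of them. The weights $w_e=1$ and $w'_e=(-1)^{z_e}$ agree on $F'$ and have the same values on $\mathcal Q$. Their signs differ, so statement 1 fails.

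Suppose instead that $\mathcal Q$ is independent modulo $2$, and let $w,w'$ be as in statement 1. Choose any skeleton. By (3), a square integer matrix expresses $\mathcal Q$ in terms of $\mathcal P_0$. Its determinant $D$ is odd, since otherwise $\mathcal Q$ would be dependent modulo $2$.

By Cramer's rule, $Dp$ is an integer combination of $\mathcal Q$ for each $p\in\mathcal P_0$. Hence $v_p(w)^D=v_p(w')^D$. As $D$ is odd, $v_p(w)=v_p(w')$, and so (4) holds.

The linear form that sends each edge $e:i\to j$ to $\operatorname{sgn}c_j-\operatorname{sgn}c_i$ vanishes on $\mathcal Q$ by telescoping, and on $F'$ by the sign hypothesis. It is therefore zero. Thus $\operatorname{sgn}c$ is constant along every route. Every node is reachable from an input, where $c=1$, so all $c_i$ are positive. $\square$

*Proof of Proposition 5.2.* Necessity was shown in Section 3.1. For sufficiency, use the hypothesis to choose a skeleton on which $w$ is nonzero. Each skeleton edge lies on some $p_i$, and $v_{p_i}(w')=v_{p_i}(w)\ne0$. So $w'$ is also nonzero on the skeleton, and (4) holds.

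Suppose that some $c_i$ is negative, and take the first such $i$ in a topological order. Passing from $w$ to $w'$ multiplies the value of each earlier node $k$ by $c_k>0$. It therefore multiplies the sum entering $i$ by $c_i<0$. By hypothesis, some path through $i$ is active under $w$ at some $x$. That path is inactive under $w'$ at $x$, a contradiction. $\square$
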